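# Learning with little expansion: sharp rates and burn-in times for generalized linear dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziemann and Tu showed that least squares predicts a stable $d$-dimensional generalized linear system from one trajectory with excess risk $\tilde O(d^2/T)$, whatever the mixing time, once $T$ exceeds a polynomial burn-in. Their link function must have slope at least $\zeta>0$, and they asked whether prediction needs such a condition. We show that it does. For the ReLU link and systems that forget their initial state in $\tau$ steps, the minimax steady-state excess risk is $\tilde\Theta(d\tau(d+\tau)/T)$. Hence no burn-in shorter than $\exp(\tau^{c})$ restores the mixing-free rate, even in fixed dimension. For slowly mixing systems and links of slope at least $\zeta$, the optimal burn-in is $\tilde\Theta(\tau(d+\tau)/\zeta^2)$. Least squares attains it, and no estimator improves on it for the leaky ReLU. The lower bounds allow improper predictors and use standard Gaussian noise with no bias terms.

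## 1 Introduction

A learner observes one trajectory of the system
$$X_{t+1}=\sigma(A_\star X_t)+V_{t+1},\qquad X_0=V_0,\qquad V_t\overset{\rm iid}{\sim}N(0,I_d),\tag{1.1}$$
where the known link $\sigma$ acts coordinatewise. From $X_0,\dots,X_T$, it must predict $f_\star(x)=\sigma(A_\star x)$ along a fresh trajectory.

This is the principal nonlinear example of what Ziemann and Tu (2022) call *learning with little mixing*. They assume that $\sigma$ is 1-Lipschitz and $\zeta$-*expansive*, meaning $|\sigma(z)-\sigma(z')|\ge\zeta|z-z'|$. They also assume that
$$A_\star^{\mathsf T}PA_\star\preceq\rho_0P\quad\text{for some diagonal }P\succeq I\text{ and }\rho_0<1.\tag{1.2}$$
Their Theorem 7.2 bounds the excess risk of the least-squares estimator (LSE) by $d^2/T$ times a logarithm, after a burn-in of
$$\tilde O\left(\frac{\|P\|^2d^4}{\zeta^4(1-\rho_0)^6}\right).\tag{1.3}$$
They leave open whether expansiveness is needed for excess risk, and how far (1.3) can be reduced.

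One might expect expansiveness to be an artifact of the proof. It is absent from the final rate, and the in-sample error is $\tilde O(d^2/T)$ for every Lipschitz link. A flat link hides parameters, but parameters that never affect the output should not affect prediction either.

This reasoning fails when a unit is active rarely but in long episodes. The training trajectory may contain no such episode, while a single one in the test trajectory costs far more than $d^2$.

**Contributions.** Let $\tau$ be the time over which the system forgets its state (Definition 4.1). Up to logarithmic factors, we prove:
$$\text{minimax risk for the ReLU}\ \asymp\ \frac{d^2\tau+d\tau^2}{T},\qquad\text{optimal burn-in at slope }\zeta\ \asymp\ \frac{\tau(d+\tau)}{\zeta^2}.$$
The first statement (Theorem 4.1) shows that learning with little mixing fails without expansiveness. In fixed dimension, a trajectory is worse by a factor $\tau$ than independent samples with the same stationary marginal. The second (Theorem 4.2) shows that the burn-in is a property of the problem. In particular, the factor $d^4/\zeta^4$ in (1.3) can be lowered to $d/\zeta^2$ and no further (Corollary 4.1).

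## 2 Related work

**Generalized linear dynamics.** Sattar and Oymak (2020), Foster et al. (2020) and Jain et al. (2021) recover $A_\star$ under expansiveness. Foster et al. also bound the in-sample error without it.

The closest lower bound is that of Jain et al., who show that recovering the parameters of a ReLU system can take exponentially many samples. We borrow their idea of using the positive mean of rectified noise to hold a unit in its flat region. Their result does not bound prediction error, since a unit that is essentially never active is easy to predict.

**Learning from dependent data.** Blocking (Yu, 1994) divides the sample size by a mixing time. Ziemann and Tu (2022) and Ziemann et al. (2024) confine this loss to the burn-in under moment equivalence conditions. More recent guarantees cover many trajectories (Shekhtman et al., 2025), switched systems (Wang and Tyagi, 2026) and uniformly ergodic systems (Kachaiev et al., 2026).

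For linear regression, Nagaraj et al. (2020) prove lower bounds that depend on the mixing time. Tu et al. (2022) obtain lower bounds from the poor conditioning of Gram matrices built from few trajectories, and our dense design uses the same mechanism. We know of no earlier matching bounds for the excess risk of ReLU dynamics, or for the burn-in as a function of $\zeta$.

**Tools.** We apply the van Trees inequality (Gill and Levit, 1995) conditionally on the design, in the spirit of Mourtada (2022). The upper bounds use the offset basic inequality of Liang et al. (2015), the optimistic rates of Srebro et al. (2010), and Gaussian concentration for contracting systems, as in Djellout et al. (2004).

## 3 Problem formulation

All links are 1-Lipschitz with $\sigma(0)=0$. For $0\le\zeta\le1/2$, let $\sigma_\zeta(z)=\max(z,\zeta z)$, so that $\sigma_0(z)=z^+$ is the ReLU. Unmarked norms are Euclidean or operator norms.

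We write $L=\log T$ and assume throughout that $T$ exceeds a large universal constant. The letters $K,c$ denote positive universal constants that may change between occurrences, and $K_\kappa$ may also depend on $\kappa$. The notation $a\lesssim b$ means $a\le L^Kb$.

Let $\pi$ be the stationary law of (1.1), and let $X'$ be an independent copy of $X$. We use two risks:
$$\|g\|_\pi^2=\int\|g\|^2\,d\pi,\qquad\|g\|_{\rm avg}^2=\frac1T\sum_{t<T}\mathbf E\|g(X'_t)\|^2.$$
Ziemann and Tu use the second, which also charges for the initial transient. Our matching bounds concern the first, and our lower bounds hold for both.

The *independent baseline* consists of $T$ independent pairs $(X,\sigma(A_\star X)+V)$ with $X\sim\pi$. It is the stationary version of the baseline in their experiments.

## 4 Results

### 4.1 Stability and minimax risk

We use the stability notion of Sattar and Oymak (2020) and Jain et al. (2021).

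**Definition 4.1.** Let $\kappa\ge1$, $\tau\ge2$ and $\rho=1-1/\tau$. A matrix $A$ is *$(\kappa,\tau)$-stable* for $\sigma$ if $\|A\|\le\kappa$ and any two solutions of $x_{t+1}=\sigma(Ax_t)+v_{t+1}$ with the same inputs satisfy
$$\|x_t-x_t'\|\le\kappa\rho^t\|x_0-x_0'\|.$$

Condition (1.2) implies this with $\kappa=\|P\|^{1/2}$ and $\tau=2/(1-\rho_0)$. The minimax risk is
$$\mathcal R(\sigma)=\inf_{\widehat f}\ \sup_{A_\star\ (\kappa,\tau)\text{-stable}}\mathbf E\|\widehat f-f_\star\|_\pi^2,$$
where the estimator may output any measurable function.

### 4.2 Learning without expansion

In the next two theorems, $\kappa_0$ is a universal constant.

**Theorem 4.1.** *Let $\kappa\ge\kappa_0$, $d\ge13$ and $T\ge K_\kappa(d+\tau)L^3$. Then*
$$L^{-K}\,\frac{d\tau(d+\tau)}{T}\ \le\ \mathcal R(\sigma_0)\ \le\ K_\kappa L^3\,\frac{d\tau(d+\tau)}{T}.$$
*On the independent baseline, the upper bound improves to $K_\kappa L^3d^2\tau/T$.*

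The two terms have different origins. The term $d^2\tau/T$ reflects the size of the state, whose variance can be of order $\tau$. The term $d\tau^2/T$ is caused by dependence, since it disappears on the baseline. Either term rules out a bound of the form $d^2\operatorname{polylog}(T)/T$ until $T\ge\exp(\tau^c)$.

The upper bound is attained by the following estimator, applied separately to each row.

1. On the first $\lfloor T/3\rfloor$ transitions, compute the LSE $\widehat a$ over the ball of radius $\kappa$.
2. On the last $\lfloor T/3\rfloor$ transitions, fit $x\mapsto(\langle\widehat a,x\rangle-\gamma)^+$ by least squares over $\gamma\in\{j/T:j\in\mathbb Z,\ |j|\le T^3\}\cup\{\infty\}$.

### 4.3 The optimal burn-in

**Theorem 4.2.**

*(a) Let $\sigma$ be $\zeta$-expansive, and let $A_\star$ be $(\kappa,\tau)$-stable with $\|A_\star\|_F\le B\le T$. The LSE over $\{\|A\|_F\le B\}$ satisfies*
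$$\mathbf E\|\widehat f-f_\star\|_\pi^2\le\frac{Kd^2L}{T}\qquad\text{whenever}\qquad T\ge KL^5\,\frac{\tau(d+\kappa^2\tau)}{\zeta^2}.$$

*(b) Let $\kappa\ge\kappa_0$, $d\ge13$, $0<\zeta\le1/2$ and $T_\star=\tau(d+\tau)/\zeta^2$. Then*
$$\mathcal R(\sigma_\zeta)\ge L^{-K}\Big(\frac{T_\star}{T}\Big)^{1/3}\frac{d^2}{T}\qquad\text{whenever}\qquad\frac{T_\star}{\sqrt\tau}\le T\le T_\star.$$

Fix $\kappa$, and suppose that $\tau$ exceeds a large enough power of $\log T_\star$. Then the LSE has the mixing-free rate from a polylogarithmic factor above $T_\star$ onward. At a polylogarithmic factor below $T_\star$, no estimator has it.

The next two statements carry these conclusions to the exact setting of Ziemann and Tu.

**Proposition 4.1.** *Both lower bounds remain true for the risk $\|\cdot\|_{\rm avg}^2$. They also remain true if the supremum is restricted to matrices satisfying (1.2) with $\rho_0=1-1/(2\tau)$ and $\|P\|\le K\tau^8$.*

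**Corollary 4.1.** *Let $\sigma$ be $\zeta$-expansive, and assume (1.2) and $\|A_\star\|_F\le B\le T$. The LSE satisfies*
$$\mathbf E\|\widehat f-f_\star\|_{\rm avg}^2\le\frac{Kd^2L}{T}\qquad\text{whenever}\qquad T\ge KL^5\frac{\|P\|\,d}{\zeta^2(1-\rho_0)^2}.$$

## 5 Proof techniques

**Lower bounds.** We attach read-out units with unknown weights to a known network. A slowly varying gate holds each read-out on the shallow side of the link, except during rare episodes. An episode lasts about $\tau$ steps and has height about $\sqrt\tau$, so missing one costs about $\tau^2$.

Three features of (1.1) stand in the way.

- There are no bias terms. We build thresholds by integrating rectified noise.
- The system starts near the origin, where early activations could reveal the weights. We make the threshold grow linearly while the signal grows diffusively.
- The test state contains the previous output of each read-out, and a predictor could simply copy it. We make the gate alternate, so that it is shut one step before it is open.

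**Upper bound for the ReLU.** Suppose a unit is active with probability $p$. If $pT\lesssim d+\tau$, predicting zero is good enough. Otherwise, fresh noise excites every direction at each active step, and the weights are learned with squared error about $d/(pT)$. The slow mixing enters only through the number of active steps, which is a single scalar. Refitting the intercept removes false activations, leaving an error of about $p\cdot\tau\cdot d/(pT)$.

**Upper bound for expansive links.** We replace hypercontractivity by a bound on the whitened state, whose squared norm is $\tilde O(d+\kappa^2\tau)$. This gives a lower isometry inequality with a remainder proportional to the parameter error. Expansiveness is used once, to absorb that remainder, at a cost of $\zeta^{-2}$.

## 6 The hard instances

In this section $\sigma=\sigma_\zeta$, $m=\lfloor d/13\rfloor$, and
$$\tau\ge L^{30},\qquad T\ge(d+\tau)L^3.\tag{6.1}$$

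### 6.1 A gate

Fix $p\in[T^{-2},1/10]$ and set
$$\omega^2=\frac2{1-\rho^2}\in[\tau,2\tau],\qquad h=\frac{\sqrt\tau}{L},\qquad\mu=\mathbf E\,\sigma(N(0,1))\in[0.19,0.4].$$
Define $b$ by $\mathbf P(N(0,\omega^2)\ge b)=p$. Then $\sqrt\tau\le b\le2\omega\sqrt L$.

A *cell* has five coordinates. With $V$ denoting a different fresh noise in each place, they evolve as
$$\begin{aligned}\eta_{t+1}&=V,&\chi_{t+1}&=\sigma(\eta_t)+V,\\ z^{\pm}_{t+1}&=\sigma(\rho z_t^{\mp}+\chi_t)+V,\qquad&\beta_{t+1}&=\sigma\big((1-\mu/b)\beta_t+\chi_t\big)+V.\end{aligned}$$
Its *signal* is $w_t=z_t^+-z_t^-$ and its *gate* is $g_t=w_t-\beta_t$. The gate is *shut* at time $t$ if $g_t\le-\sqrt{t\wedge\tau}/L$.

An event has *overwhelming probability* if it fails with probability at most $T^Ke^{-L^2/K}$.

**Lemma 6.1.** *Each cell determines a centered Gaussian process $G$ with $\operatorname{Var}G_t=\omega^2(1-\rho^{2t+2})$ such that:*

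*(a) $\mathbf P(|G_t|\ge b-4h)\le3p$ for all $t$, and $p/2\le\mathbf P(G_t\ge b+4h)\le p$ for $t\ge T/3$.*

*Moreover, with overwhelming probability, the following hold at all times up to $T$.*

*(b) $|w_t-G_t|\le L^5\rho^t$ and $|G_{t+j}-(-1)^jG_t|\le KL\sqrt j$.*

*(c) If $t<L^{10}$, then $|w_t|+|g_t|\le KL^{11}$. If $t\ge L^{10}$, then $|w_t|\le KL\sqrt{t\wedge\tau}$. If $t\ge bL$, then $|\beta_t-b|\le h$.*

*(d) If $t\ge L^{10}$ and $G_t\le b-3h$, the gate is shut at $t$.*

*(e) If $t\ge T/3$ and $G_t\ge b+4h$, then $g_t\ge h$ and the gate is shut at $t-1$.*

### 6.2 Two designs

Take $m$ *control cells* and $m$ *feature cells*, all independent. Add $m$ read-out coordinates
$$y_{i,t+1}=\sigma\big(o_{i,t}+\langle\theta_i,\phi_t\rangle\big)+V,\qquad i=1,\dots,m.\tag{6.2}$$
The only unknown is the $m\times m$ matrix $\Theta$ with rows $\theta_i$. The read-outs feed into nothing, and unused coordinates are pure noise. The offsets $o_{i,t}$ and features $\phi_t\in\mathbb R^m$ are linear in the state, and we choose them in one of two ways.

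**Dense design.** The offset $o_{i,t}$ is the gate of control cell $i$. The feature $\phi_{j,t}$ is the signal of feature cell $j$.

**Sparse design.** The offset is $o_{i,t}=-\beta_{i,t}/b$, taken from control cell $i$. Feature cell $j$, with gate $g_j$, drives two further coordinates $r^\pm_{j,t+1}=\sigma(\pm g_{j,t})+V$. We set
$$\phi_{j,t}=r^+_{j,t}+\zeta r^-_{j,t}=(1-\zeta^2)\max(g_{j,t-1},0)+N(0,1+\zeta^2),\tag{6.3}$$
with $g_{j,-1}=0$.

**Lemma 6.2.** *If $\|\Theta\|\le1$, both designs are $(\kappa_0,\tau)$-stable and satisfy (1.2) with the constants of Proposition 4.1.*

**Proposition 6.1.** *Let $\kappa\ge\kappa_0$, $Q=T\mathcal R(\sigma_\zeta)/d^2$ and $U=\zeta^2T$. Whenever $T\ge d\ge13$, even without (6.1), we have $Q\gtrsim1$. Under (6.1), for every integer $1\le s\le\tau/L^5$:*

1. $Q\gtrsim s\tau/(m+U\tau)$;
2. $Q\gtrsim ms\tau/(ms^2+U\tau)$ *if* $ms\le4T$;
3. $Q\gtrsim T\tau/(Ts+m\tau)$ *if* $ms\ge4T$;
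4. $Q\gtrsim\min\{\tau/m,\ \tau^2/U\}$.

## 7 Conclusion

For generalized linear dynamics, the minimal slope of the link determines when the mixing time leaves the excess risk. With slope $\zeta$ this happens near $T=\tau(d+\tau)/\zeta^2$. With slope zero it does not happen in polynomial time.

Several questions remain. We have not optimized the logarithms, and we do not claim that the exponent $1/3$ in Theorem 4.2(b) is sharp. We do not know whether the plain LSE attains the rate of Theorem 4.1. Finally, our hard instances are not Euclidean contractions, and the exact power of $\tau$ under the stronger assumption $\|A_\star\|\le1-1/\tau$ is open.

## Appendix A. Basic tools

Here $A_\star$ is $(\kappa,\tau)$-stable and $d,\kappa,\tau\le T$. Changing one noise vector at a time shows that trajectories driven by noises $V$ and $\tilde V$ satisfy
$$\|X_t-\tilde X_t\|\le\kappa\sum_{j\ge0}\rho^j\|V_{t-j}-\tilde V_{t-j}\|.\tag{A.1}$$
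Starting in the remote past gives a stationary solution, which also obeys (A.1). There are three consequences.

- Comparison with zero noise gives $(\mathbf E\|X_t\|^4)^{1/4}\le K\kappa\tau\sqrt d$.
- A single state is a $\kappa\sqrt\tau$-Lipschitz function of the noise in $\ell^2$, by Cauchy–Schwarz.
- The whole path is $\kappa\tau$-Lipschitz from $\ell^2$ to $\ell^2$, by Young's inequality.

Gaussian concentration therefore applies with these constants.

**Lemma A.1.** *Let $k=\lceil K\tau L\rceil$ with $K$ large. For all $t\ge0$ and $j\ge k$,*
$$\mathbf E\,\|\mathrm{Law}(X_{t+j}\mid X_t)-\pi\|_{\rm TV}\le T^{-100}.$$
*Hence any subsequence of $X_k,\dots,X_T$ with spacing $k$ is within $T^{-99}$ in total variation of an iid sample from $\pi$.*

*Proof.* Start two copies at $x$ and $x'\sim\pi$, and use the same noise for $j-1$ steps. The next states are Gaussian with identity covariance, and their means differ by at most $\kappa\rho^j\|x-x'\|$. This also bounds their total variation distance. Averaging proves the first claim. For the second, use the Markov property to replace one term at a time. ∎

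**Lemma A.2.** *Consider the LSE for one row, or for all rows, over a $D$-dimensional ball of radius at most $T$ centered at zero and containing the truth. With probability at least $1-T^{-25}$, its error $g$ satisfies $\sum_t\|g(X_t)\|^2\le KDL$ on the training times.*

*Proof.* Optimality gives
$$\sum_t\|g(X_t)\|^2\le M(g):=\sum_t\big(4\langle V_{t+1},g(X_t)\rangle-\|g(X_t)\|^2\big).$$
For a fixed parameter, $\mathbf Ee^{M(g)/8}=1$. On the event $\max_t\|V_t\|\le T$, the function $M$ is $T^K$-Lipschitz in the parameter. A union bound over a net of cardinality $e^{KDL}$ finishes the proof. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Proof of Lemma 6.1

Write $Z=(z^+,z^-,\beta)$. Then $Z_{t+1}=\sigma(\Lambda Z_t+\chi_t\mathbf 1)+V_{t+1}$, where $\Lambda$ has nonnegative entries and row sums at most $\rho$. Let $\bar Z=(\bar z^+,\bar z^-,\bar\beta)$ solve the same recursion with $\sigma$ removed and $\bar Z_0=Z_0$. Since $\sigma$ is nondecreasing and $\sigma(z)\ge z$, we have $Z_t\ge\bar Z_t$ coordinatewise.

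Set $G=\bar z^+-\bar z^-$. The common drive cancels, so $G_{t+1}=-\rho G_t+N(0,2)$, which gives the stated variance. The standard Gaussian hazard rate at $x\ge0$ is at most $1+x$. Also $b/\omega\le2\sqrt L$ and $h/\omega\le1/L$. Moving the threshold by $4h$ therefore changes the tail probability by a factor $1+o(1)$. Together with $\rho^{T/3}\le e^{-L^3/3}$, this proves (a).

The $\chi_t$ are independent and sub-Gaussian, with mean $\mu$ for $t\ge1$. Consider a coordinate of $\bar Z_t$ with time constant $\lambda\in\{\tau,b/\mu\}$. For $t\ge2$ its mean is
$$\mu\lambda\big(1-(1-1/\lambda)^{t-1}\big)\ge c(t\wedge\lambda).\tag{B.1}$$
With overwhelming probability, it stays within $KL\sqrt{t\wedge\lambda}$ of this mean, and all noise coordinates are at most $L$ in absolute value.

On this event, the linear pre-activations $\bar Z_{t+1}-V_{t+1}$ are positive for $t\ge L^3$. The true pre-activations are at least as large, so from then on
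$$Z_{t+1}-\bar Z_{t+1}=\Lambda(Z_t-\bar Z_t).$$
At all times, both processes are bounded by $KL(t+1)$. Since $\rho^{-L^3}\le K$, we obtain $\|Z_t-\bar Z_t\|_\infty\le KL^4\rho^t$.

The increment $G_{t+j}-(-1)^jG_t$ has variance at most $(1-\rho^j)^2\omega^2+2j\le4j$. This proves (b) and the first two claims of (c). For $t\ge bL$, (B.1) gives
$$|\beta_t-b|\le KbT^{-\mu}+KL\sqrt b+KL^4\le h,$$
which completes (c).

For $t\ge bL$, claim (d) follows from $g_t\le(b-3h)+L^5-(b-h)\le-h$. For $L^{10}\le t\le bL$, we have $\beta_t\ge\bar\beta_t\ge ct/L$, and hence $g_t\le KL\sqrt t-ct/L\le-\sqrt t$.

In (e), we have $g_t\ge3h-L^5\ge h$. Also $G_{t-1}\le-G_t+KL<0$, so (d) applies at time $t-1$. ∎

### B.2 Proof of Lemma 6.2

Arrange the coordinates in five layers: $\eta$; $\chi$; $(z^\pm,\beta)$; $r^\pm$; and $y$. Put unused coordinates in the first layer. Then $A=A_0+N$, where $A_0$ acts only within the third layer and $\|A_0\|\le\rho$. The matrix $N$ maps each layer to later ones, and $\|N\|\le K$.

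Differences of trajectories evolve by products $D_tA\cdots D_1A$ with diagonal $0\preceq D_j\preceq I$. Expand such a product. A nonzero term has at most four factors $N$, and its factors $A_0$ are consecutive. There are boundedly many such terms, each of norm at most $K\rho^{t-4}$. This proves stability.

Let $P^{1/2}$ equal $(K'\tau)^{5-j}$ on layer $j$, where $K'$ is a large constant. Conjugation by $P^{1/2}$ fixes $A_0$ and divides each block of $N$ by at least $K'\tau$. Thus $\|P^{1/2}AP^{-1/2}\|\le1-1/(2\tau)$, which gives (1.2). ∎

### B.3 Reduction to one read-out

Let $\varepsilon=1/(L^4\sqrt m)$. Give $\Theta$ independent entries with density proportional to $(1-x^2/\varepsilon^2)^2$ on $[-\varepsilon,\varepsilon]$. This density has Fisher information $10/\varepsilon^2$. Hoeffding's inequality gives
$$\mathbf P(\langle\theta_i,\phi\rangle\ge x)\le\exp\big(-x^2/(2\varepsilon^2\|\phi\|^2)\big)\qquad(x\ge0).\tag{B.2}$$
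The same inequality on a pair of $1/4$-nets gives $\mathbf P(\|\Theta\|>1)\le9^{2m}e^{-mL^8/8}$.

Suppose that, for every estimator, every read-out $i$ and every test time $t'\in[T/2,T]$, the prior-averaged squared error at $X'_{t'}$ is at least $\ell\ge T^{-10}$. We claim that, for either risk,
$$Q\ge cT\ell/m.\tag{B.3}$$

Read-out rows have norm at most 4, so we may clip their predictions to $[-4\|x\|,4\|x\|]$. The losses then have polynomially bounded moments, and discarding the event $\|\Theta\|>1$ has negligible effect. Summing over $i$ and $t'$ proves (B.3) for the averaged risk. For the stationary risk, take $t'=T$. By Lemma A.1 and Cauchy–Schwarz, replacing the law of $X'_T$ by $\pi$ changes the loss by at most $T^{-40}$.

Now fix $i$ and $t'$, and drop the index $i$. Condition on all coordinates of both trajectories except read-out $i$, and on any randomness of the estimator. These are independent of $\theta$.

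The learner has $T+1$ conditionally independent observations of the form (6.2). Of these, $T$ come from training. The last is the read-out coordinate of the test state, generated at test time $t'-1$. Index the observations by $\alpha$, and define
$$q_\alpha=\mathbf E_\theta\,\sigma'(o_\alpha+\langle\theta,\phi_\alpha\rangle)^2\le1.$$
The target is $\psi(\theta)=\sigma(o'+\langle\theta,\phi'\rangle)$, where $o',\phi'$ are the offset and features at test time $t'$.

For every nonzero $v$ determined by the conditioning, and every predictor $\widehat\psi$,
$$\mathbf E(\widehat\psi-\psi)^2\ge\frac{\mathbf P_\theta(o'+\langle\theta,\phi'\rangle>0)^2\,\langle v,\phi'\rangle^2}{I(v)},\qquad I(v)=\sum_\alpha q_\alpha\langle v,\phi_\alpha\rangle^2+\frac{10\|v\|^2}{\varepsilon^2}.\tag{B.4}$$
This is the van Trees inequality. To verify it, let $S$ be the derivative in direction $v$ of the log joint density of $\theta$ and the observations. That density is Lipschitz in $\theta$ and vanishes on the boundary of the cube. Integration by parts gives $\mathbf E(\widehat\psi-\psi)S=\mathbf E\,\partial_v\psi$. Since $\mathbf ES^2=I(v)$, Cauchy–Schwarz yields (B.4).

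### B.4 Proof of Proposition 6.1

**The bound $Q\gtrsim1$.** Use (6.2) with zero offsets, no cells, and $m$ pure noise coordinates as features. For $\|\Theta\|\le1$, the proof of Lemma 6.2 applies with $A_0=0$. The state has law $\pi$ from time 1 onward, so (B.3) holds without (6.1).

Take $v=\phi'$. With probability at least $1/3$, we have $\|\phi'\|^2\ge cm$ and $I(v)\lesssim mT$. The probability in (B.4) is $1/2$ by symmetry. Hence we may take $\ell\gtrsim m/T$.

**Parts 1–3.** Use the dense design. Cut the training times into at most $2T/s$ consecutive blocks of length at most $s$.

For parts 1 and 2, let $n=1$ and $n=m$ respectively, and set $p=ns/(100T)$. Call a block *marked* if the control cell has $|G|\ge b-4h$ at the block's first time. By Lemma 6.1(a), the expected number of marked blocks is at most $0.06n$. So at most $n/2$ blocks are marked, with probability at least $0.88$.

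For part 3, set $p=1/10$ and mark every block. There are at most $m/2$ blocks.

Let $\Pi$ project onto the orthogonal complement of the feature vectors at the first times of the marked blocks. On the events just described, $\Pi$ has rank at least $m/2$. Take $v=\Pi\phi'$.

By Lemma 6.1(b), $\phi'$ is within distance 1 of a centered isotropic Gaussian vector with coordinate variance between $\tau/2$ and $2\tau$. That vector is independent of the training path and of the test control cell. Therefore, with probability at least $p/5$, all of the following hold:

- the bound on the number of marked blocks;
- Lemma 6.1(b)–(e) for all cells of both trajectories;
- $G_{t'}\ge b+4h$ in the test control cell;
- $cm\tau\le\|v\|^2\lesssim m\tau$;
- $\langle v,\phi_t\rangle^2=\langle\phi',\Pi\phi_t\rangle^2\lesssim\tau\|\Pi\phi_t\|^2$ for every training time $t$.

Work on this event. By (e), $o'\ge0$. The prior is symmetric, so the numerator of (B.4) is at least $cm^2\tau^2$. We bound the terms of $I(v)$ in turn.

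*Marked blocks.* The projection $\Pi$ annihilates the first feature vector of the block, so (b) gives $\|\Pi\phi_t\|^2\lesssim ms$. Each marked time contributes $\lesssim m\tau s$.

*Times $t<L^{10}$.* By (c), these contribute $\lesssim m\tau$ in total.

*Other training times.* Since $KL\sqrt s\le h$, parts (b) and (d) show that the gate is shut. By (c), $\|\phi_t\|^2\le KmL^2(t\wedge\tau)$. Then (B.2) gives $q_t\le\zeta^2+e^{-L^4/K}$, and each such time contributes $\lesssim q_tm\tau^2$.

*The test observation.* By (e), the gate is shut at $t'-1$, so the same bound on $q_\alpha$ holds. The contribution is $\lesssim q_\alpha m^2\tau^2$.

*The prior.* It contributes $\lesssim m^2\tau$.

Let $N_1$ and $N_0$ be deterministic bounds on the numbers of marked and unmarked times. From (B.3) and (B.4),
$$Q\gtrsim\frac{pT\tau}{N_1s+\zeta^2\tau(N_0+m)+m}.$$
In parts 1, 2 and 3 we may take $(N_1,N_0)=(0,T)$, $(ms,T)$ and $(T,0)$ respectively. These choices give the three bounds.

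**Part 4.** Since $Q\gtrsim1$, we may assume $\tau\ge mL^{11}$. Use the sparse design with
$$s=\lfloor\tau/L^5\rfloor,\qquad p=\tfrac1{100}\min\{s/T,\ 1/m\}.$$
The feature cells are independent. So with probability at least $mp/4$, some test feature cell has $G_{t'-1}\ge b+4h$. Let $j$ be the first such cell, and take $v=e_j$. The index $j$ is independent of the training path.

By Markov's inequality and Lemma 6.1(a), with conditional probability at least $0.84$ the training path has both of the following properties:

- feature cell $j$ has $|G|<b-4h$ at the first time of every block;
- there are at most $30mpT$ times at which some feature cell has $G>b-3h$.

Intersect these events with Lemma 6.1(b)–(e), and with the event that all noise coordinates are at most $L$ in absolute value. The total probability is at least $mp/5$.

On this event, (6.3) and (e) give $\phi'_j\ge h/2$, and (c) gives $o'\ge-2$. Moreover $\varepsilon h/4>2$. With prior probability at least $c$, we have $\theta_j\ge\varepsilon/2$ and the remaining part of $\langle\theta,\phi'\rangle$ is nonnegative. The numerator of (B.4) is therefore at least $ch^2\gtrsim\tau$.

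Gate $j$ is shut throughout training from time $L^{10}$ onward, and also at test time $t'-2$. Using (c) for the earlier times, we get $\phi_{j,\alpha}^2\lesssim1$ for all $T+1$ observations.

Now suppose $t\ge bL+1$ and all feature gates are shut at $t-1$. Then $\|\phi_t\|^2\le KmL^2$ and $o_t\le-1/2$, so (B.2) gives $q_t\le\zeta^2+e^{-L^4/K}$. It follows that
$$I(e_j)\lesssim bL+mpT+U+m\lesssim mpT+U,$$
where we used $mpT\gtrsim\min\{m\tau,T\}\ge\tau$. Since $U\le T$, we conclude that
$$Q\gtrsim\frac{pT\tau}{mpT+U}\gtrsim\min\Big\{\frac\tau m,\frac{\tau^2}U\Big\}.\qquad∎$$

### B.5 Finishing the lower bounds

If $\tau<L^{30}$, both lower bounds follow from $Q\gtrsim1$. Otherwise, the hypotheses of either theorem imply (6.1).

**Theorem 4.1.** Here $U=0$. Part 2 of Proposition 6.1 with $s=1$ gives $Q\gtrsim\tau$. Part 1 with $s=\lfloor\tau/L^5\rfloor$ gives $Q\gtrsim\tau^2/d$.

**Theorem 4.2(b).** Let $r=T_\star/T\in[1,\sqrt\tau]$ and $r_1=m\tau/U\le r$. We first show that $Q\gtrsim\sqrt{r_1}$, for which we may assume $r_1\ge L^{12}$.

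Take $s=\lceil\tau/\sqrt{r_1}\rceil$. Then $\tau^{3/4}\le s\le\tau/L^5$ and $U\tau\le ms^2$. Since $T\ge d\sqrt\tau$, we also have $m\tau\le Ts$. Whichever of parts 2 and 3 applies gives $Q\gtrsim\tau/s\gtrsim\sqrt{r_1}$.

If $\tau\le d$, then $r_1\ge cr$ and we are done. Otherwise put $x=\tau/d$. Together with part 4,
$$Q\gtrsim\max\big\{\sqrt{r/x},\ \min\{x,r\}\big\}\ge r^{1/3}.$$

**Proposition 4.1.** Inequality (B.3) was proved for both risks, and every instance used satisfies the conclusion of Lemma 6.2. ∎

## Appendix C. Proof of the upper bound in Theorem 4.1

In this appendix constants may depend on $\kappa$. The events we use fail with total probability $O(T^{-20})$, and the risk of the estimator is always at most $KT^5$. We may therefore ignore failures.

Fix a row $a$ of $A_\star$, and write
$$Z(x)=\langle a,x\rangle,\qquad\Delta=\widehat a-a,\qquad g_\gamma(x)=(\langle\widehat a,x\rangle-\gamma)^+-Z(x)^+.$$

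**Step 1: some intercept is good.** We show that
$$\min_\gamma\|g_\gamma\|_\pi^2\le KL^3\tau(d+\tau)/T.\tag{C.1}$$
This is trivial if $a=0$. Otherwise let $p=\pi(Z>0)$, and let $\lambda$ be the positive part of the median of $Z$ under $\pi$. Gaussian concentration about the median gives
$$\|g_\infty\|_\pi^2\le Kp\big(\lambda^2+\tau L\|a\|^2\big)+T^{-2}.\tag{C.2}$$
Let $K_1$ be a large constant. If $pT\le K_1(d+\tau)L^2$, then $p<1/2$ and $\lambda=0$, so (C.2) proves (C.1). From now on assume $pT>K_1(d+\tau)L^2$.

The half-space $E=\{Z\ge\lambda\}$ has $\pi(E)\ge p/2$. Let $q(x)=\mathbf P(X_{t+1}\in E\mid X_t=x)$ and $\tilde q=q\mathbf 1\{q\ge T^{-2}\}$. Then $\int\tilde q\,d\pi\ge p/4$. Apply Lemma A.1 and the Chernoff bound to each residue class modulo $k$. With $n=\lfloor T/3\rfloor$, we obtain
$$\sum_{t<n-1}\tilde q(X_t)\ge cpT.\tag{C.3}$$

We next need an anti-concentration bound. Let $X$ be Gaussian with identity covariance and $\mathbf P(X\in E)\ge T^{-2}$. Then, conditionally on $X\in E$, every unit projection $\langle u,X\rangle$ has density at most $K\sqrt L$.

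To see this, write the projection as a constant plus $\alpha_1\xi_1+\alpha_2\xi_2$ with $\alpha_1^2+\alpha_2^2=1$. Here $\xi_1$ is a standard normal conditioned to exceed some $x_0\le2\sqrt L$, and $\xi_2$ is an independent standard normal. Both have density at most $1+2\sqrt L$, and one of the coefficients has modulus at least $1/\sqrt2$.

Set $\delta=c/\sqrt L$ with $c$ small. For a fixed unit vector $u$, the event
$$Z(X_t)\ge\lambda+\delta\|a\|\quad\text{and}\quad|\langle u,X_t\rangle|\ge2\delta\tag{C.4}$$
thus has conditional probability at least $\tilde q(X_{t-1})/2$. If $J_t$ is its indicator, then $\exp\sum_t(\tilde q(X_{t-1})/4-J_t)$ is a supermartingale.

Take a union bound over a $T^{-4}$-net of the sphere and use (C.3). For every $u$ in the net, (C.4) holds at no fewer than $cpT-KdL\ge c'pT$ first-stage times. Since $\max_t\|X_t\|\le T^3$, the same is true for every unit $u$ with $\delta$ in place of $2\delta$.

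If $\Delta\neq0$, apply this with $u=\Delta/\|\Delta\|$. At each of these times,
$$|g_0(X_t)|\ge\min\{\lambda+\delta\|a\|,\ \delta\|\Delta\|\}.$$
By Lemma A.2,
$$\min\{\lambda+\|a\|,\ \|\Delta\|\}^2\le KdL^2/(pT),$$
which also holds trivially when $\Delta=0$.

If the first term attains the minimum, (C.2) proves (C.1). Otherwise let $\bar x$ be the mean of $\pi$, and set $H=K\sqrt{\tau L}\,\|\Delta\|$. Let $\gamma$ be the first grid point above $\langle\Delta,\bar x\rangle+H$. Whenever $|\langle\Delta,x-\bar x\rangle|\le H$, we have
$$Z(x)-2H-1/T\le\langle\widehat a,x\rangle-\gamma\le Z(x),$$
and hence $|g_\gamma(x)|\le(2H+1/T)\mathbf 1\{Z(x)>0\}$. By Gaussian concentration, the remaining $x$ contribute at most $T^{-2}$. Therefore
$$\|g_\gamma\|_\pi^2\le Kp\tau L\|\Delta\|^2+KT^{-2}\le KL^3d\tau/T,$$
which proves (C.1).

**Step 2: the refit finds a good intercept.** By Lemma A.1, we may treat the last segment as stationary and independent of $\widehat a$. Let $N_\gamma^2=\sum_tg_\gamma(X_t)^2$, summed over that segment.

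Each $g_\gamma$ is $2\kappa$-Lipschitz, so $N_\gamma$ is $K\tau$-Lipschitz in the noise. Gaussian concentration and the exponential martingale of Lemma A.2 give, for all grid points simultaneously,
$$\big|N_\gamma-\sqrt n\,\|g_\gamma\|_\pi\big|\le K\tau\sqrt L,\qquad\Big|2\sum_tV_{t+1}g_\gamma(X_t)\Big|\le\tfrac12N_\gamma^2+KL.$$
Here $V_{t+1}$ denotes the noise in the row under consideration.

Optimality of $\widehat\gamma$ and the second inequality give $N_{\widehat\gamma}^2\le3N_\gamma^2+KL$ for every $\gamma$. The first inequality then yields
$$\|g_{\widehat\gamma}\|_\pi^2\le K\min_\gamma\|g_\gamma\|_\pi^2+K\tau^2L/T.$$
Combining this with (C.1) and summing over the $d$ rows proves the bound.

**The independent baseline.** Generate each pair from its own stationary copy of the system. Then (C.3) needs no blocking, so the case split in Step 1 can be made at $pT=K_1dL^2$. In Step 2, the Lipschitz constant becomes $K\sqrt\tau$. The bound per row is $KL^3d\tau/T$. ∎

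## Appendix D. Proofs of Theorem 4.2(a) and Corollary 4.1

We use Theorem 1 of Srebro et al. (2010), specialized to the square loss with zero labels. Let $\mathcal G$ be a class of functions bounded by $D$, and define its worst-case Rademacher complexity by
$$\mathfrak R_n=\sup_{x_1,\dots,x_n}\mathbf E\sup_{g\in\mathcal G}\Big|\frac1n\sum_j\epsilon_jg(x_j)\Big|.$$
For an iid sample of size $n\ge2$, with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies
$$\mathbf Eg^2\le\frac2n\sum_jg(X_j)^2+K\Big(\mathfrak R_n^2\log^3n+\frac{D^2\log(1/\delta)}n\Big).\tag{D.1}$$

**Proof of Theorem 4.2(a).** Let $\Sigma=\int xx^{\mathsf T}d\pi\succeq I$, and write $\|\Delta\|_\Sigma=\|\Sigma^{1/2}\Delta\|$. Under $\pi$, the variable $W=\|\Sigma^{-1/2}X\|$ has mean at most $\sqrt d$ and is $\kappa\sqrt\tau$-Lipschitz in the noise. Thus
$$\mathbf E\,W^2\mathbf 1\{W>M\}\le1/T\qquad\text{for}\qquad M^2=2d+K\kappa^2\tau L.$$

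For a row $a$ of $A_\star$, put $g_\Delta(x)=\sigma(\langle a+\Delta,x\rangle)-\sigma(\langle a,x\rangle)$. Consider the class of functions $g_\Delta\mathbf 1\{W\le M\}$ with $\|\Delta\|_\Sigma\le R$. It is bounded by $RM$, and the contraction inequality gives $\mathfrak R_n\le2RM/\sqrt n$. The truncation changes $\|g_\Delta\|_\pi^2$ by at most $R^2/T$.

Use Lemma A.1 to apply (D.1), with $\delta=T^{-30}$, to $k$ disjoint subsequences of length $n=\lfloor T/k\rfloor-1\ge T/(2k)$. Average the resulting inequalities, and take a union bound over the rows and over dyadic $R\in[1/T,T^K]$. With probability $1-O(T^{-20})$, for every row and all $\|\Delta\|\le2B$,
$$\|g_\Delta\|_\pi^2\le\frac4T\sum_{t<T}g_\Delta(X_t)^2+\nu\big(\|\Delta\|_\Sigma^2+T^{-2}\big),\qquad\nu=\frac{KkM^2L^3}{T}.\tag{D.2}$$
The burn-in assumption gives $\nu\le\zeta^2/2$.

The same argument proves (D.2) for the linear functions $\langle\Delta,\cdot\rangle$. Rearranging that version and using expansiveness,
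$$\|\Delta\|_\Sigma^2\le\frac8T\sum_{t<T}\langle\Delta,X_t\rangle^2+T^{-2}\le\frac8{\zeta^2T}\sum_{t<T}g_\Delta(X_t)^2+T^{-2}.\tag{D.3}$$
Substituting into (D.2) gives
$$\|g_\Delta\|_\pi^2\le\frac8T\sum_{t<T}g_\Delta(X_t)^2+T^{-2}.$$
Sum over the rows and apply Lemma A.2 with $D=d^2$. The risk is always at most $KT^4$, so the failure event contributes negligibly. ∎

**Proof of Corollary 4.1.** The hypothesis implies that of Theorem 4.2(a), with $\kappa^2=\|P\|$ and $\tau=2/(1-\rho_0)$. By Lemma A.1 and Cauchy–Schwarz, the test times $t\ge k$ contribute at most $\|\widehat f-f_\star\|_\pi^2+T^{-40}$.

For the earlier times, (1.2) gives
$$\mathbf E\,X_{t+1}^{\mathsf T}PX_{t+1}\le\rho_0\,\mathbf E\,X_t^{\mathsf T}PX_t+\operatorname{tr}P,$$
so $\mathbf E\|X_t\|^2\le d\|P\|/(1-\rho_0)$. By (D.3) and Lemma A.2, $\mathbf E\|\widehat A-A_\star\|_F^2\le Kd^2L/(\zeta^2T)$. These times therefore contribute at most
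$$\frac kT\cdot\frac{d\|P\|}{1-\rho_0}\cdot\frac{Kd^2L}{\zeta^2T}\le\frac{Kd^2L}{T}.\qquad∎$$
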